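\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Qn}{Q^{(n)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\edge}{\mathit{edge}}
\newcommand{\bit}{\mathit{bit}}
\newcommand{\old}{\mathit{old}}

\title{Continuous Latent Variables from Boolean Cycles:\\
Projective Relational Dependency Networks and Their Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A relational model is projective when its marginals do not depend on the domain size. Jaeger and Schulte found projective fragments of three relational languages, all of which give each individual one of finitely many types. They asked whether relational dependency networks (RDNs) have projective fragments. We show that RDNs without aggregation, sampled relation by relation, are projective whenever their stationary distributions are unique. With finitely many auxiliary Boolean relations, this fragment represents \emph{exactly} a large class of models with continuous latent variables. The class includes uniform random linear orders and mixed-membership block models with integer Dirichlet parameters. One network with three relations already escapes all function-free ProbLog programs, and all relational Bayesian networks with noisy-or, mean, max and min over ranges defined by equality constraints. We also prove a lower bound. If the fragment represents a latent position model with an analytic kernel and a position density, then the kernel has finite rank, at most the number of two-element worlds of the network. As a consequence, a dot-product graph with uniform positions in a cube and an analytic link with values in $(0,1)$ is representable if and only if the link is a polynomial.
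\end{abstract}

\section{Introduction}

Statisticians and researchers in statistical relational learning (SRL) obtain projective network models in different ways. The former give each node a real-valued latent position or membership vector. The latter write a finite template over Boolean relations, and restrict its syntax so that an atom cannot depend on individuals it does not mention. Jaeger and Schulte~\cite{JS18} carried out the second approach for relational Bayesian networks (RBNs), Markov logic networks (MLNs) and ProbLog. In all three fragments an individual has one of finitely many types, as in a stochastic block model. They took the narrowness of the fragments as a sign that projectivity is hard to obtain in SRL, and left the case of relational dependency networks (RDNs) as their last open question.

We show that the same syntactic restriction leaves much more in RDNs. The reason is that an RDN may contain cycles, and is interpreted by running a sampler to equilibrium. The successive values of a unary atom can serve as the binary digits of a real number, and a cycle among binary atoms can read these digits. Only finitely many bits are stored per individual, but the stationary distribution has a continuous latent variable.

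After defining the fragment (Sections~\ref{sec:background} and~\ref{sec:fragment}), we prove three results about it. (1) Construction: it represents all piecewise polynomial models in the sense of Definition~\ref{def:ppm}, in every arity. Strictly positive conditionals suffice for polynomial models with probabilities in $(0,1)$ (Theorem~\ref{thm:construct}). (2) Separation: a network with three relations cannot be reproduced by function-free ProbLog, or by RBNs with the combination functions described in Section~\ref{sec:background}, even outside their projective fragments (Theorem~\ref{thm:separate}). (3) Lower bound: a latent position model with an analytic kernel of infinite rank and a position density is not representable, whatever auxiliary relations are used (Theorem~\ref{thm:rank}). For analytic dot-product models on the cube, (1) and (3) locate the boundary exactly (Corollary~\ref{cor:boundary}).

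\paragraph{Related Work.}
Jaeger and Schulte~\cite{JS20} characterize all projective families by means of uniform latent variables and arbitrary measurable functions. For finite Boolean languages, later results have confirmed the restrictive picture. Weitk\"amper~\cite{W21} shows that a projective probabilistic logic program is equivalent to one whose clause bodies use only head variables, and that Carnap's measure $\mathfrak m^*$ is not expressible. Replacing the clauses by an arbitrary deterministic map adds no projective families~\cite{W22}. Malhotra and Serafini~\cite{MS22} show that projective two-variable MLNs are block models.

Projective Markov processes on graphs are studied by Crane~\cite{Crane}. The observation that the history of a finite-state node acts as a continuous type appears in work on dynamic random graphs~\cite{BHM,BBHM}. In particular, Baldassarri et al.~\cite{BBHM} obtain Beta distributed types and a linear kernel, which is a continuous-time relative of our Example~\ref{ex:three}. Our question is which prescribed models can be obtained in this way.

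The construction uses known devices: backward iteration of random maps~\cite{DF}, carry automata for linear constraints~\cite{BC}, and evaluation of polynomials by coin tosses~\cite{MP}. The closest precedent for the lower bound concerns weighted finite automata, which compute all polynomials~\cite{CK} and no other smooth functions~\cite{DKS}. There the input is a prescribed binary expansion. An RDN may encode latent positions in any way it likes, since only the distribution of the graph has to agree, and so a different argument is needed.

\section{Background}
\label{sec:background}

We use the notation of~\cite{JS18}. A signature $S$ is a finite set of relation symbols with arities $k\geq 0$. A world over $[n]=\{0,\dots,n-1\}$ assigns a truth value, written $0$ or $1$, to each ground atom $r(\bi)$. The set of these worlds is $\Omega^{(S,n)}$. A \emph{random relational structure model} (RRSM) consists of a distribution $\Qn$ on $\Omega^{(S,n)}$ for each $n\geq1$. It is \emph{projective} if each $\Qn$ is invariant under permutations of $[n]$ and has marginal $Q^{(m)}$ on the atoms over $[m]$, for all $m<n$.

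A model over $S$ \emph{represents} an RRSM over $S_0\subseteq S$ if that RRSM results, for every $n$, from summing out the auxiliary relations in $S\setminus S_0$.

\subsection{SRL Systems}

A function-free ProbLog program draws independent ground facts, with probabilities given by finitely many labels, and derives all other atoms deterministically. An RBN~\cite{J97} gives each relation a probability formula, and its ground dependencies are acyclic. Formulas are built from constants, atoms, convex combinations and combination functions. Throughout this paper the combination functions are noisy-or, mean, max and min. As in~\cite{J97}, they range over all tuples that satisfy a constraint on equalities between variables.

The three projective fragments of~\cite{JS18} are the RBNs without combination functions, the ProbLog programs whose clause bodies use only head variables, and the MLNs in which all atoms of a formula have the same variables.

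A dependency network~\cite{H00} specifies a conditional distribution for each variable, with cycles allowed. These need not be the conditionals of any joint distribution. The network denotes the stationary distribution of the \emph{ordered pseudo-Gibbs sampler}, which repeatedly resamples all variables in a fixed order. An RDN~\cite{NJ07} is a template for such a network. Here its variables are all the ground atoms, and they are visited relation by relation.

\section{A Projective Fragment of RDNs}
\label{sec:fragment}

A \emph{local formula} in $\bX=(X_1,\dots,X_k)$ is a $[0,1]$-valued function of the truth values of atoms and equalities whose variables all belong to $\bX$.

\begin{definition}
A \emph{local RDN} lists the relations of $S$ in some order, and assigns to each a local formula $r(\bX)\leftarrow F_r(\bX)$ that does not mention $r$. A \emph{sweep} goes through the list and resamples every atom $r(\bi)$, making it true with the probability $F_r(\bi)$ computed in the current world.

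The network is \emph{proper} if, for every $n$, the Markov chain of sweeps has a unique stationary distribution $\Qn$. It is \emph{positive} if all formulas take values in $(0,1)$.
\end{definition}

Since $F_r$ does not mention $r$, the order of the atoms within one relation is irrelevant. Positive networks are proper, because all their transition probabilities are positive.

\begin{proposition}
\label{prop:projective}
A proper local RDN defines a projective RRSM.
\end{proposition}

\begin{proof}
Sweeps commute with permutations of $[n]$, so the unique stationary distribution is invariant. The update of an atom over $[m]$ reads only atoms over $[m]$. These atoms therefore evolve as the chain for domain size $m$. The marginal of $\Qn$ is stationary for that chain, and hence equals $Q^{(m)}$.
\end{proof}

If every formula mentions only earlier relations, one sweep suffices, and we recover an RBN without combination functions. A single cycle changes the picture.

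\begin{example}
\label{ex:three}
Consider the positive local RDN
\[
\begin{array}{lll}
\bit(X)&\leftarrow&\tfrac12\\[2pt]
\old(X,Y)&\leftarrow&\tfrac18+\tfrac34\,\edge(X,Y)\\[2pt]
\edge(X,Y)&\leftarrow&\tfrac1{24}+\tfrac14\,\bit(X)+\tfrac23\,\old(X,Y).
\end{array}
\]
Condition on all values taken by the $\bit$ atoms. Different pairs $(i,j)$ then evolve independently. A sweep in which $\bit(i)=\beta$ changes the probability $p$ of $\edge(i,j)$ to $\frac18+\frac14\beta+\frac12p$. Let $\beta_i(s)$ be the value of $\bit(i)$ drawn $s$ sweeps before the last one. In equilibrium,
\[
p=\tfrac14+\tfrac12U_i,\qquad U_i=\sum_{s\geq0}2^{-s-1}\beta_i(s).
\]
The $U_i$ are independent and uniform on $[0,1]$. Thus the network represents the model in which each node draws an activity level uniformly from $[\frac14,\frac34]$, and sends edges independently with that probability.
\end{example}

\section{Projectivity and Expressivity}
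\label{sec:express}

We now generalize the example. A polynomial is \emph{multi-affine} if it has degree at most one in each argument. Every function $\{0,1\}^N\to[0,1]$ extends to a multi-affine map $[0,1]^N\to[0,1]$.

\begin{definition}
\label{def:ppm}
A \emph{piecewise polynomial model} has finitely many \emph{attribute} symbols $u$, each with an arity $k\geq0$, and an ordered list of relations. Each relation has a formula $r(\bX)\leftarrow\Phi(z_1,\dots,z_N)$, where $\Phi:[0,1]^N\to[0,1]$ is multi-affine. Each $z_l$ uses only variables from $\bX$, and is one of the following, with repetitions allowed:
\begin{itemize}
\item an equality, or an atom of an earlier relation;
\item an attribute term $u(\bY)$;
\item a \emph{test} $a_1u_1(\bY_1)+\dots+a_du_d(\bY_d)<a_0$, with integers $a_0,\dots,a_d$.
\end{itemize}
To sample a world, draw all ground attributes $u(\bi)$ independently and uniformly from $[0,1]$. Then draw the relations in order, the atoms of each relation independently with the stated probabilities. The attributes are not part of the world.
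\end{definition}

\begin{example}
\label{ex:models}
The formula $r(X)\leftarrow u()$, with a nullary attribute, makes the number of elements satisfying $r$ uniform on $\{0,\dots,n\}$. This is Carnap's $\mathfrak m^*$. The formula $\mathit{less}(X,Y)\leftarrow[u(X)-u(Y)<0]$ gives the uniform random linear order. Boolean combinations of tests give random interval graphs, and random geometric graphs on $[0,1]^d$ with the maximum norm and a rational radius.

The mixed-membership block model~\cite{ABFX} with positive integer Dirichlet parameters $\alpha_1,\dots,\alpha_K$ is also covered. Let $a=\sum_h\alpha_h$. Attributes $u_1(X),\dots,u_{a-1}(X)$ cut $[0,1]$ into $a$ intervals. Merging consecutive groups of $\alpha_1,\dots,\alpha_K$ intervals gives $K$ cells with Dirichlet distributed lengths. For the pair $(X,Y)$, the role of $X$ is the cell of $X$ containing $v(X,Y)$, and the role of $Y$ is the cell of $Y$ containing $w(X,Y)$. Both roles are determined by finitely many tests, and the probability of $\edge(X,Y)$ can be any function of them.
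\end{example}

\begin{lemma}
\label{lem:poly}
Let $P$ be a polynomial that maps $[0,1]^d$ into $(0,1)$. Then $P$ is obtained, by repeating arguments, from a multi-affine $\Phi$ that maps its unit cube into $(0,1)$.
\end{lemma}

\begin{proof}
Take $N\geq\deg P$ copies of each variable $z$. Replace each power $z^e$ by the average of all products of $e$ distinct copies. The result $\Phi$ is multi-affine, and equals $P$ when the copies agree. At a corner of the cube where $j$ copies of $z$ equal $1$, the average is $\binom je/\binom Ne=(j/N)^e+O(1/N)$, uniformly in $j$. Hence each corner value of $\Phi$ is within $O(1/N)$ of a value of $P$, and lies in $(0,1)$ for large $N$. All other values are convex combinations of corner values.
\end{proof}

Call a model \emph{soft} if it has no tests and each formula is a polynomial that maps the unit cube into $(0,1)$. By the lemma, all such formulas fit Definition~\ref{def:ppm}.

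\begin{theorem}
\label{thm:construct}
\begin{enumerate}
\item[(a)] Every piecewise polynomial model is represented by a proper local RDN. From any initial world, $t$ sweeps come within $O(n^k2^{-t})$ of the stationary distribution in total variation, where $k$ is the largest arity in the model.
\item[(b)] Every soft model is represented by a positive local RDN.
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts, each attribute $u$ is replaced by a relation $b_u\leftarrow\frac12$ of the same arity. These relations come first in a sweep, and the original relations come last, in their given order. To analyze $t$ sweeps, fix independent fair bits $\beta_{u(\bi)}(s)$ for all $s\geq0$. Use $\beta_{u(\bi)}(s)$ as the value of $b_u(\bi)$ drawn $s$ sweeps before the last. The numbers
\[
U_{u(\bi)}=\sum_{s\geq0}2^{-s-1}\beta_{u(\bi)}(s)
\]
are independent and uniform, and do not depend on $t$.

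(a) We first remove attribute terms from the model. If $z_l=u(\bY)$ in the formula for $r(\bX)$, replace $z_l$ by the test $v_l(\bX)-u(\bY)<0$, with a new attribute $v_l$ for each occurrence. Given the old attributes and the earlier relations, the new ground tests for $r$ are independent, and their means are the terms they replace. Since $\Phi$ is multi-affine, the RRSM is unchanged.

Now consider a test $\sum_{j=1}^da_ju_j(\bY_j)<a_0$ in the formula for $r(\bX)$, and let $A=\sum_{j=1}^d|a_j|$. Introduce two registers $c'(\bX)$ and $c(\bX)$ that hold integers in $[-A,A]$. Each is coded by finitely many relations, with unused codes read as $0$. They are updated deterministically, in this order:
\[
c'(\bX):=c(\bX),\qquad
c(\bX):=\Big\lfloor\tfrac12\Big(c'(\bX)+\sum_ja_jb_{u_j}(\bY_j)\Big)\Big\rfloor .
\]
The new value again lies in $[-A,A]$. There is one exception. For some groundings the linear form vanishes identically, as $u(X)-u(Y)$ does when $X=Y$. This depends only on the equalities among $\bX$, and in this case we set $c(\bX):=0$. In the formula for $r$, replace the test by $c(\bX)<a_0$. The result is a local RDN.

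Fix a ground test, and let $L$ be the value of its linear form on the numbers $U$. Suppose the form does not vanish identically. Let $L_t$ be its value when each $U$ is truncated to $t$ digits, and let $c_0$ be the initial content of $c$. For an integer $m$ and a real $y$ we have $\lfloor(m+\lfloor y\rfloor)/2\rfloor=\lfloor(m+y)/2\rfloor$. By induction, after $t$ sweeps
\[
c=\lfloor L_t+2^{-t}c_0\rfloor,\qquad\text{where}\quad |L_t+2^{-t}c_0-L|\leq 2A\,2^{-t}.
\]
Some $U$ has a nonzero integer coefficient in $L$, so $L$ is uniform modulo $1$. Therefore $c=\lfloor L\rfloor$ except with probability at most $4A\,2^{-t}$. The same argument applies to $c'$, with all digit sequences shifted by one place and $t-1$ in place of $t$. If the form vanishes identically, then $c=c'=0=L$ for $t\geq2$. Finally, $\lfloor L\rfloor<a_0$ is equivalent to $L<a_0$.

There are $O(n^k)$ ground tests. Hence, except with probability $O(n^k2^{-t})$, the sampled world coincides with a random world that depends neither on $t$ nor on the initial world. Its original relations follow the given model with attributes $U$. The chain converges to this distribution from every initial world, so it is the unique stationary distribution.

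(b) Write each formula as in Lemma~\ref{lem:poly}. Let $0<\kappa<1$ and $1/(2-\kappa)<\lambda<1$. For each occurrence $z_l=u(\bY)$ in the formula for $r(\bX)$, add two new relations:
\[
\begin{array}{lll}
c'_l(\bX)&\leftarrow&\frac12+\lambda\,(c_l(\bX)-\frac12)\\[3pt]
c_l(\bX)&\leftarrow&\frac12+\frac\kappa2\,(b_u(\bY)-\frac12)+\frac1{2\lambda}\,(c'_l(\bX)-\frac12).
\end{array}
\]
These probabilities lie in $(0,1)$, because $\lambda<1$ and $\kappa+1/\lambda<2$. In the formula for $r$, replace $z_l$ by $\hat z_l=\frac12+(c_l(\bX)-\frac12)/\kappa$. As $\kappa\to1$, the two values of $\hat z_l$ tend to $0$ and $1$. So the network is positive when $\kappa$ is close to $1$.

Given all the bits $\beta$, the ground pairs $(c_l(\bi),c'_l(\bi))$ evolve independently. A sweep with bit $\beta$ changes the mean $m$ of $c_l(\bi)-\frac12$ to $\frac\kappa2(\beta-\frac12)+\frac12m$. As $t\to\infty$, this mean tends to $\kappa(U-\frac12)$, where $U$ belongs to the relevant grounding of $u(\bY)$. In equilibrium, then, the ground values $\hat z_l$ are conditionally independent with means $U$. Each is used by only one original atom. By multi-affinity, given the bits and the earlier original relations, the atoms of $r$ are independent with the required probabilities.
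\end{proof}

\subsection{Comparison with Other SRL Systems}

\begin{theorem}
\label{thm:separate}
Let $\Qn$ be the distribution of $\edge$ in Example~\ref{ex:three}. Let $\tilde Q^{(n)}$ be the distribution of $\edge$ in a model $\mathcal M$ with arbitrary real parameters and auxiliary relations.
\begin{enumerate}
\item[(a)] If $\mathcal M$ lies in one of the three projective fragments of~\cite{JS18}, then the total variation distance between $\Qn$ and $\tilde Q^{(n)}$ tends to $1$.
\item[(b)] If $\mathcal M$ is any function-free ProbLog program, or any RBN as in Section~\ref{sec:background}, then $\tilde Q^{(n)}\neq\Qn$ for all sufficiently large $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) In each fragment, the atoms $\edge(0,j)$ with $j\geq1$ are i.i.d.\ given the finitely many atoms and probabilistic facts over $\{0\}$, including nullary ones. Their frequency therefore has a limit distribution with finite support. Under $\Qn$ the limit is uniform on $[\frac14,\frac34]$. Small neighborhoods of the finite support separate the two.

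(b) Let $R\subset\R$ be the ring generated by the parameters of $\mathcal M$. The number of terms in any nonempty ground mean is $h(n)$, where $h$ is one of finitely many nonzero integer polynomials. Let $H$ be their product, with $H=1$ if there are none. All other operations add, subtract, multiply, or select an argument. So for large $n$, every probability under $\tilde Q^{(n)}$ lies in $R[1/H(n)]$.

By the Nullstellensatz, $R$ has a homomorphism into a number field. The images of the generators become algebraic integers after multiplication by some integer $N\geq1$. Reducing modulo a prime ideal gives a homomorphism from $R$ to a field of characteristic $p$, for every prime $p\nmid N$.

The product of the primes up to $n$ grows exponentially. For large $n$ we can therefore choose a prime $p\leq n$ with $p\nmid2NH(n)$, and its homomorphism extends to $R[1/H(n)]$. Under $\Qn$, the atoms $\edge(0,1),\dots,\edge(0,p-1)$ are all true with probability
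\[
q_p=\int_{1/4}^{3/4}2s^{p-1}\,ds=\frac{2(3^p-1)}{p\,4^p}.
\]
If $q_p$ belonged to $R[1/H(n)]$, the homomorphism would turn $p\,4^pq_p=2(3^p-1)$ into $0=4$. This is false in odd characteristic.
\end{proof}

That no ProbLog program represents this model also follows from~\cite{W21}. The argument above treats ProbLog and RBNs together.

\subsection{Discussion}

Locality cannot simply be dropped from Proposition~\ref{prop:projective}, since the non-projective noisy-or RBN of~\cite{JS18} is also an RDN.

The expressive power of positive local networks comes from conditionals that are inconsistent. Suppose that the formulas of such a network were the true conditionals of $\Qn$. In a positive distribution, the relation ``the conditional of one atom depends on the other'' is symmetric. By locality, two atoms could then interact only if they had the same set of arguments. Atoms with different argument sets would be independent, just as in the MLN fragment. For this reason our results concern representation, and do not imply that fitting each conditional separately would recover these networks from data.

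\section{Limits of the Fragment}
\label{sec:limits}

Many latent position models use a logistic link. We show that local RDNs cannot represent these exactly.

\begin{definition}
Let $O\subseteq\R^d$ be open and connected, and let $\nu$ be a distribution on $O$ with a Lebesgue density. Let $W:O\times O\to\R$ be real-analytic, with values in $[0,1]$ almost everywhere under $\nu\otimes\nu$. An RRSM has the \emph{analytic kernel} $(W,\nu)$ if the following holds for all $n$ and all disjoint $I,J\subseteq[n]$. The atoms $\edge(i,j)$ with $i\in I$ and $j\in J$ are distributed as if positions $\xi_i$ were drawn independently from $\nu$, and the atoms were then drawn independently with probabilities $W(\xi_i,\xi_j)$.

The \emph{rank} of $W$ is the dimension of the span of the functions $W(\cdot,\eta)$, $\eta\in O$.
\end{definition}

The use of disjoint sets lets us treat directed graphs, undirected graphs and tournaments together.

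\begin{theorem}
\label{thm:rank}
If a proper local RDN over $S$ represents an RRSM with analytic kernel $(W,\nu)$, then the rank of $W$ is at most $|\Omega^{(S,2)}|$.
\end{theorem}

The proof uses three lemmas. The first shows that the histories of the nodes serve as latent positions. The second bounds the rank by splicing histories. The third allows us to compare histories with the positions in $O$.

\subsection{Histories as Latent Positions}

\begin{lemma}
\label{lem:history}
Let $(E_t,Z_t)_{t\leq0}$ be a stationary finite Markov chain with a unique stationary distribution. Suppose its transition probabilities are $P(e,e')M_{e,e'}(z,z')$, with stochastic matrices $P$ and $M_{e,e'}$. Write $\be=(E_t)_{t\leq0}$ and $\sigma\be=(E_{t-1})_{t\leq0}$. Then the conditional distribution of $Z_0$ given $\be$ is the almost surely unique measurable probability vector $\pi(\be)$ that satisfies
\begin{equation}
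\label{eq:cocycle}
\pi(\be)=\pi(\sigma\be)\,M_{E_{-1},E_0}\quad\text{almost surely.}
\end{equation}
\end{lemma}

\begin{proof}
Given $\sigma\be$, the variable $E_0$ is independent of $Z_{-1}$. Together with stationarity, this shows that the conditional distribution satisfies~\eqref{eq:cocycle}.

Let $\pi$ be any solution, and draw $Z'$ from $\pi(\be)$. Since $\sigma\be$ and $\be$ have the same distribution, \eqref{eq:cocycle} says that the distribution of $(E_0,Z')$ is stationary. It is therefore that of $(E_0,Z_0)$. Iterating~\eqref{eq:cocycle} shows that $(E_{-t},\dots,E_0,Z')$ is obtained by running the chain for $t$ steps from this distribution. So it is distributed as $(E_{-t},\dots,E_0,Z_0)$, for every $t$.
\end{proof}

Fix a proper local RDN. Its stationary chains for different $n$ are consistent, so they define one process on the domain $\N$ at times $t\leq0$. Group the atoms by their set of arguments. Let $G(t)$, $V_i(t)$ and $Z_{ij}(t)$ be the states of the groups for $\emptyset$, $\{i\}$ and $\{i,j\}$. Let $q$ and $D$ be the numbers of possible values of $V_i$ and $Z_{ij}$. Then $qD\leq|\Omega^{(S,2)}|$. Write $g$ and $x_i$ for the histories of $G$ and $V_i$.

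The transition probability of a sweep is a product of one stochastic matrix per group. The matrix of a group depends only on the old and new states of the groups for its proper subsets. Hence any finite family of groups that is closed under subsets is itself a Markov chain. This chain has a unique stationary distribution. Indeed, if we start the full chain with a stationary marginal on the family and average over time, we obtain a stationary distribution of the full chain with that marginal.

Apply Lemma~\ref{lem:history} with $E=G$ and $Z=(V_i)_{i<n}$. The product of the solutions for single nodes solves~\eqref{eq:cocycle}. Thus the $V_i(-t)$ are i.i.d.\ given the history of $G$ up to time $-t$. By the product form of the transitions, conditioning on the later values of $G$ does not affect this, and the nodes then evolve as independent Markov chains. This holds for every $t$, so:
\begin{itemize}
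\item[(H1)] Given $g$, the histories $x_i$ are i.i.d. Their distribution $\mu_g$ is that of a Markov chain with $q$ states, which may be inhomogeneous in time.
\end{itemize}
Next apply the lemma with $E=(G,(V_i)_{i<n})$ and $Z=(Z_{ij})_{i<j<n}$. The product of the solutions for single pairs solves~\eqref{eq:cocycle}, so:
\begin{itemize}
\item[(H2)] Given $g$ and all $x_i$, the states $Z_{ij}(0)$ are independent. For $i\neq j$, the atom $\edge(i,j)$ is true with a probability $K_g(x_i,x_j)$.
\end{itemize}
For a given $t$, split a history $x$ into its \emph{old part} $x^-$, at times up to $-t$, and its \emph{recent part} $x^+$, at times $-t,\dots,0$. Iterating~\eqref{eq:cocycle} for one pair, and summing over its state $z$ at time $-t$, gives:
\begin{itemize}
\item[(H3)] For almost every $g$ and every $t$, there are functions $p_z$ and $m_z$ such that
\begin{equation}
\label{eq:factor}
K_g(x,y)=\sum_{z=1}^Dp_z(x^-,y^-)\,m_z(x^+,y^+)\qquad\text{for $\mu_g\otimes\mu_g$-almost all $(x,y)$.}
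\end{equation}
\end{itemize}

\subsection{The Rank Bound}

Call a kernel $K$ \emph{rigid} for $\mu$ if there is a set $\mathcal Y$ with $\mu(\mathcal Y)=1$ and the following property. The zero set of every finite linear combination of the functions $K(\cdot,y)$, $y\in\mathcal Y$, has measure $0$ or $1$.

\begin{lemma}
\label{lem:splice}
Fix $g$ for which (H1) and (H3) hold, and write $K=K_g$ and $\mu=\mu_g$. Suppose $K$ is rigid for $\mu$. If $y_1,\dots,y_N$ are drawn independently from $\mu$, with $N=qD+1$, then the functions $K(\cdot,y_l)$ are almost surely linearly dependent in $L^2(\mu)$.
\end{lemma}

\begin{proof}
Fix $t$. For each $l$, let $l'$ be the least index such that $y_{l'}$ and $y_l$ have the same state at time $-t$. Let $y_l^t$ be the history with old part $y_{l'}^-$ and recent part $y_l^+$. Given the $N$ states at time $-t$, all old and recent parts are independent, and the distribution of each depends only on its own state at that time. Hence each $y_l^t$ has distribution $\mu$. Almost surely, therefore, each $y^t_l$ lies in $\mathcal Y$ and satisfies~\eqref{eq:factor} for almost all $x$.

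The histories $y_l^t$ have at most $q$ different old parts. So $D+1$ of them, say those with $l\in\Lambda$, share their old part. Choose a recent part $u$ with $\mu(x^+=u)>0$. The $D+1$ vectors $(m_z(u,y_l^+))_{z\leq D}$, $l\in\Lambda$, satisfy a nontrivial linear relation with coefficients $a_l$. By~\eqref{eq:factor}, the function $\sum_{l\in\Lambda}a_lK(x,y_l^t)$ vanishes for almost all $x$ with $x^+=u$. By rigidity it vanishes almost everywhere. Thus the Gram determinant of $K(\cdot,y_1^t),\dots,K(\cdot,y_N^t)$ is almost surely zero.

Let $K_t(x,y)$ be the conditional expectation of $K(x,y)$ given $x$ and $y^+$. Then $K_t(\cdot,y_l^t)=K_t(\cdot,y_l)$, and both histories have distribution $\mu$. It follows that
\[
\mathbb E\,\|K(\cdot,y_l^t)-K(\cdot,y_l)\|_{L^2(\mu)}\leq2\,\|K-K_t\|_{L^2(\mu\otimes\mu)}.
\]
The right side tends to $0$ as $t\to\infty$, by martingale convergence. The Gram determinant is continuous, so it also vanishes almost surely for $K(\cdot,y_1),\dots,K(\cdot,y_N)$.
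\end{proof}

The next lemma is a form of the known uniqueness of representations of exchangeable arrays~\cite{Kal}. We include a direct proof.

\begin{lemma}
\label{lem:recover}
Let $g$ be any random variable, and let $K_g(x,y)\in[0,1]$ be jointly measurable. Given $g$, let $x_i,y_j$ $(i,j\in\N)$ be i.i.d. Given all these variables, let $B_{ij}$ be independent bits with means $A_{ij}=K_g(x_i,y_j)$. Then the distribution of the array $B$ determines that of the array $A$.
\end{lemma}

\begin{proof}
Condition on $g$, and let $T$ be the integral operator with kernel $K_g$. For $l\geq1$, average the path products
\[
B_{ij_1}B_{i_1j_1}B_{i_1j_2}\cdots B_{i_lj_l}B_{i_lj}
\]
over distinct $i_1,\dots,i_l\in[n]\setminus\{i\}$ and distinct $j_1,\dots,j_l\in[n]\setminus\{j\}$. Paths with disjoint inner indices are independent given $x_i$ and $y_j$. So the average converges in $L^2$ to the kernel of $(TT^*)^lT$ at $(x_i,y_j)$.

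The operator $T-(I-TT^*)^kT$ is a fixed linear combination of the $(TT^*)^lT$ with $l\geq1$. Its squared Hilbert--Schmidt distance from $T$ is $\sum_ss^2(1-s^2)^{2k}$, summed over the singular values $s\in[0,1]$ of $T$. This is at most $1$ and tends to $0$ as $k\to\infty$. By bounded convergence, both limits remain valid after averaging over $g$. Thus each $A_{ij}$ is an iterated $L^2$ limit of polynomials in $B$, and the polynomials do not depend on the model.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Split $\N$ into two infinite sets, and call the histories of their elements $x_i$ and $y_j$. Let $\xi_i,\eta_j$ be i.i.d.\ with distribution $\nu$. By (H1), (H2) and Lemma~\ref{lem:recover}, the arrays
\begin{equation}
\label{eq:arrays}
\big(K_g(x_i,y_j)\big)_{i,j}\qquad\text{and}\qquad\big(W(\xi_i,\eta_j)\big)_{i,j}
\end{equation}
have the same distribution. We show that $K_g$ is rigid for almost every $g$.

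Write $\mathbf x=(x_i)_i$ and $\boldsymbol\xi=(\xi_i)_i$. Given $(g,\mathbf x)$, the columns of the first array are i.i.d.\ elements of $\R^\N$. So are the columns of the second array, given $\boldsymbol\xi$. In both cases the conditional distribution of a column is almost surely the weak limit of the empirical distributions of the columns. These two random measures are therefore equally distributed. All spaces involved are standard Borel, so we can couple $(g,\mathbf x)$ with $\boldsymbol\xi$ in such a way that the two measures are almost surely equal.

The second measure is concentrated on
\[
C_{\boldsymbol\xi}=\{(W(\xi_i,\eta))_i:\eta\in O\}.
\]
Membership in $C_{\boldsymbol\xi}$ is a jointly Borel condition, since $W$ is continuous and $O$ is a countable union of compact sets. By Fubini's theorem, for almost every $g$ there is a set $\mathcal Y$ with $\mu_g(\mathcal Y)=1$ such that every $y\in\mathcal Y$ satisfies
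\begin{equation}
\label{eq:column}
(K_g(x_i,y))_i\in C_{\boldsymbol\xi}\quad\text{almost surely given $g$.}
\end{equation}
We may also assume that, given $g$, the empirical distributions of the $\xi_i$ almost surely converge weakly to $\nu$.

Let $f$ be a finite linear combination of functions $K_g(\cdot,y)$ with $y\in\mathcal Y$, and let $\theta=\mu_g(f=0)$. Almost surely given $g$, the indices $i$ with $f(x_i)=0$ have limiting frequency $\theta$. By~\eqref{eq:column}, almost surely there is also a linear combination $h$ of functions $W(\cdot,\eta)$ such that $f(x_i)=h(\xi_i)$ for all $i$. Fix an outcome with these properties for which the empirical distributions converge.

If $h$ is identically zero, then $\theta=1$. Otherwise, since $h$ is analytic and $O$ is connected, the zero set of $h$ is closed in $O$ and has Lebesgue measure zero. It is then $\nu$-null, and weak convergence implies that the $\xi_i$ visit it with frequency zero. So $\theta=0$. This proves rigidity.

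By Lemma~\ref{lem:splice}, the $N\times N$ minors of the first array in~\eqref{eq:arrays} vanish almost surely for $N=qD+1$. Hence the analytic function $\det(W(\xi_i,\eta_j))_{i,j<N}$ vanishes on a subset of $O^{2N}$ of positive Lebesgue measure. It therefore vanishes identically, and $W$ has rank at most $qD$.
\end{proof}

\subsection{Latent Position Examples}

\begin{corollary}
\label{cor:boundary}
Let $f$ be real-analytic on an open interval containing $[0,d]$, with $f([0,d])\subset(0,1)$. Consider the directed graph model with independent uniform positions $\xi_i\in[0,1]^d$ and conditionally independent edges with probabilities $f(\langle\xi_i,\xi_j\rangle)$. The following are equivalent:
\begin{enumerate}
\item[(i)] a proper local RDN represents the model;
\item[(ii)] a positive local RDN represents the model;
\item[(iii)] $f$ is a polynomial.
\end{enumerate}
\end{corollary}

\begin{proof}
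Theorem~\ref{thm:construct}(b) shows that (iii) implies (ii), and (ii) implies (i). Assume (i), and apply Theorem~\ref{thm:rank} with $O=(-\varepsilon,1+\varepsilon)^d$ for small $\varepsilon>0$. Setting all coordinates but the first to zero, we see that the functions $s\mapsto f(st)$, $|t|<\varepsilon$, span a space of finite dimension. This space contains their derivatives with respect to $t$ at $0$, which are $f^{(k)}(0)s^k$. So only finitely many $f^{(k)}(0)$ are nonzero.
\end{proof}

\begin{example}
Let $\ell$ be the logistic function. The $\beta$-model has kernel $\ell(\xi+\eta)$, and the Bradley--Terry model has kernel $\ell(\xi-\eta)$. For different $\eta$ these are rational functions of $e^{-\xi}$ with different poles, so both kernels have infinite rank. By the preceding proof, so does the kernel $\ell(\langle\xi,\eta\rangle)$ of the variational graph auto-encoder~\cite{KW}. Whatever density is chosen for the positions, no proper local RDN represents any of these models.
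\end{example}

\begin{example}
For $s$ relations of arity at most two, Theorem~\ref{thm:rank} bounds the rank by $2^{4s}$. Exponential rank does occur. Let $N=2^b-1$. Give each pair $(i,j)$ a set of $N$ coins. In each sweep, overwrite each coin by the fair bit $\bit(i)$, independently with probability $\frac12$. In equilibrium, given the bits, the numbers $c(i,j)$ of true coins are independent and binomial with parameters $N$ and $U_i$.

The distribution of the new count depends only on the old count and on $\bit(i)$. We can therefore store just the count and a copy of it, in $2b$ relations, and sample the new count one digit at a time. The network is proper, because every coin is eventually overwritten. Add the formula $\edge(X,Y)\leftarrow\frac14+\frac12[c(X,Y)=c(Y,X)]$. The resulting network has $2b+2$ relations and the kernel
\[
W(\xi,\eta)=\tfrac14+\tfrac12\sum_{a=0}^NB_a(\xi)B_a(\eta),\qquad B_a(\xi)=\tbinom Na\xi^a(1-\xi)^{N-a}.
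\]
The $B_a$ are linearly independent and sum to $1$. The coefficient matrix of $W$ in this basis is positive definite, so $W$ has rank $2^b$.
\end{example}

Analyticity cannot be omitted from Theorem~\ref{thm:rank}. The random linear order is representable, and its kernel $[\xi<\eta]$ has infinite rank.

\section{Conclusion}

RDNs without aggregation form a projective fragment whenever their relation-by-relation sampler has unique stationary distributions. The fragment is finite and Boolean, yet it represents exactly a broad class of models with continuous latent variables. So projectivity does not by itself confine a finite Boolean SRL language to finitely many types. The fragment has a limit of its own: an analytic kernel with a position density must have finite rank.

Several questions remain open. (1) Which analytic kernels of finite rank are representable, and with which position densities? (2) Which models arise when the sampler updates atoms in random order? (3) Can local RDNs be learned efficiently through the likelihood of their stationary distribution?

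\end{document}
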